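# Equilibrium pricing when relative performance concerns change over time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielagk, Lionnet and dos Reis price a derivative on a non-tradable risk among agents who compare their trading gains, at constant concern rates, with those of their peers. We ask which time-dependent rates keep this market well posed. We take entropic agents, a Black–Scholes stock, a market completed by the derivative, and market prices of risk in BMO. The rates are adapted, right-continuous and bounded away from one.

In this setting we give exact criteria in terms of the oscillations of the agents' aggregation weights. An equilibrium exists for all bounded endowments if and only if, at each amplitude, the expected number of remaining oscillations is uniformly bounded. Uniqueness for all bounded endowments is equivalent to a second, independent condition of branching-number type. Monotone rates satisfy both conditions, as do uniformly continuous functions of time and the Brownian factors. Yet smooth rates arbitrarily close to zero can produce a continuum of equilibria for suitable endowments. The criteria also apply to bounded solutions of the Kramkov–Pulido price impact system.

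## 1 Introduction

Bielagk, Lionnet and dos Reis [BLR17] brought the relative performance concerns of [ET15] and [FR11] into the equilibrium model of [HPR10]. Each of $N$ agents subtracts from her wealth a fraction $\lambda^a$ of the average trading gain of the others. The equilibrium is found by merging the agents into a representative one, with weights proportional to $1/(N-1+\lambda^a)$.

That study ends with a thought experiment in which the game is repeated and the agents revise their rates between rounds. The rounds are separate markets, so no price has to anticipate a revision. We ask what happens when the rates move during the life of the derivative: *for which processes $(\lambda^a_t)$ does an equilibrium exist, and for which is it unique, whatever the bounded endowments?*

With moving weights the aggregation breaks down, and a fully coupled system of quadratic backward stochastic differential equations (BSDEs) remains. Apart from the stock, it is a linear transform of the price impact system of Kramkov and Pulido [KP16a], with the weights in the role of the demand. That system is known to be well posed for simple demands [Ger11] and under a smallness condition [KP16a, KP16b]. For one particular demand, [KP16a, Proposition 4.3] shows that existence or uniqueness fails, without deciding which.

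The general theory of quadratic systems gives sufficient conditions based on smallness [Tev08, Fre14, HSZ26], Markovian data [XŽ18] or special structure [JŽ22, FHT24]. The closest work in spirit is that of Wang [Wan26]. For a two-parameter family of generators with constant coefficients, Wang proves existence for all bounded data and determines exactly when uniqueness holds. In our system every frozen generator is well posed, and all failures come from the motion of the coefficient. We know of no earlier necessary and sufficient condition on such a motion.

**Methodology and content of the paper.** We cut time at the successive instants $\tau_n$ at which the weights have moved by $\varepsilon$. Between two of them, subtracting the representative agent for the frozen weights leaves a small-data problem. The pieces must then be joined backwards, although their number is unbounded. We do this with decomposable sets [HU77] and the abstract Mittag-Leffler argument [Bou66].

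For the converse statements we build endowments forwards. Just after each $\tau_n$ we run a fast Brownian lottery that correlates the agents' exposures with the movement of the weights. Brownian lotteries, and multiplicity obtained by perturbing a killed reference solution, also appear in [Wan26]. Here they must work for an arbitrary weight process.

**Findings.** Under the assumptions of Section 2, with market prices of risk in BMO, we prove the following.

- An equilibrium exists for all bounded endowments if and only if, for each $\varepsilon$, the conditional expected number of remaining $\tau_n$ is uniformly bounded (Theorem 5.1).
- There is at most one equilibrium for all bounded endowments if and only if $\inf_\nu\mathbb E[K^\nu;\tau_\nu<T]=0$ for all $\varepsilon$ and $K$, where $\nu$ runs over bounded stopping indices. Otherwise some endowments admit a continuum of equilibria (Theorem 6.1).

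The second condition is modelled on the cutset definition of the branching number of a tree, which governs the Ising phase transition [Lyo89].

Escalating rates, the scenario of [BLR17], satisfy both criteria as long as they stay away from one. Brownian roughness is harmless too. By contrast, an agent who becomes slightly and smoothly jealous once per period during a winning streak of the stock's driving noise can make prices indeterminate. The endowments in our counterexamples are path dependent and may be large.

**Organization of the paper.** Section 2 sets out the model and the two conditions. Section 3 derives the equilibrium system, and Section 4 solves it between oscillations. Sections 5 and 6 prove the criteria. Section 7 treats particular models and Section 8 concludes. Background results are in Appendix A.

## 2 The model

### 2.1 The market

Let $W=(W^S,W^R)$ be a planar Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_\tau$ and $\mathbb P_\tau$ for conditioning on $\mathcal F_\tau$. The component $W^R$ drives the external risk, and $W^S$ drives a Black–Scholes stock with constant market price of risk $\theta^S$.

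A *market price of risk* is a pair $\theta=(\theta^S,\theta^R)$ with $\theta^R\in\mathcal H_{\rm BMO}$, the class used in [BLR17]. It defines a measure $\mathbb P^\theta$ with density $\mathcal E(-\int\theta\cdot dW)_T$ and a $\mathbb P^\theta$-Brownian motion $W^\theta=W+\int\theta\,dt$.

A derivative with bounded payoff $H^D$ is in zero net supply and trades at $\mathbb E^\theta_t[H^D]$. As in the general part of [BLR17], we assume that it completes the market, that is, its $W^R$-volatility is almost everywhere non-zero. A strategy of agent $a\in\{1,\dots,N\}$, $N\ge2$, is then described by its exposure $\varphi^a=(\varphi^{a,S},\varphi^{a,R})$. This is any progressive process with $\mathbb E^\theta\int_0^T|\varphi^a|^2dt<\infty$. Her gains are $V^a=\int\varphi^a\cdot dW^\theta$, and the derivative market clears exactly when
$$\sum_a\varphi^{a,R}=0.\tag{2.1}$$

### 2.2 Preferences and equilibrium

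**Assumption 2.1.** The concern rates $\lambda^a$ are adapted and right-continuous, with values in $[0,\bar\lambda]$ for some $\bar\lambda<1$. The endowments $H^a$ are bounded and $\mathcal F_T$-measurable.

Put $\tilde\lambda^a=\lambda^a/(N-1)$. Agent $a$ compares gains at the rate in force when they are made, so her perceived position is
$$H^a+V^a_T-\int_0^T\tilde\lambda^a_t\sum_{b\ne a}dV^b_t=H^a+\int_0^T\zeta^a\cdot dW^\theta,\qquad \zeta^a:=\varphi^a-\tilde\lambda^a\sum_{b\neq a}\varphi^b .$$
She minimizes its entropic risk $\gamma_a\log\mathbb E[e^{-(\cdot)/\gamma_a}]$, where $\gamma_a>0$.

**Definition 2.2.** A market price of risk $\theta$ is an *equilibrium* if the resulting game has a Nash equilibrium satisfying (2.1).

**Remark 2.3.** Every $\theta$ has a completing derivative, for instance $H=\arctan W_T^{\theta,R}$. If $H$ and $H'$ complete the market under $\theta$ and $\theta'$ respectively, then $H+cH'$ does so under both for all but countably many $c$. Indeed, the sets where its $W^R$-volatility vanishes are disjoint for distinct $c$. So any two equilibria can be realized with the same derivative. We do not address whether a payoff fixed in advance completes the market.

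### 2.3 The weights and their oscillations

The rates will matter only through the probability vector $p_t$ with entries
$$p^a_t=\frac{\gamma_a/(1+\tilde\lambda^a_t)}{\sum_b\gamma_b/(1+\tilde\lambda^b_t)} .$$
For $\varepsilon>0$, set $\tau_0=0$ and
$$\tau_{n+1}=\inf\{t>\tau_n:|p_t-p_{\tau_n}|>\varepsilon\}\wedge T,\qquad q_n=p_{\tau_n},\qquad J_\varepsilon=\sum_{n\ge0}1_{\{\tau_n<T\}} .$$
By right-continuity, $\tau_{n+1}>\tau_n$ on $\{\tau_n<T\}$, and $|q_{n+1}-q_n|\ge\varepsilon$ on $\{\tau_{n+1}<T\}$. The two conditions are as follows.

**(E)** For every $\varepsilon>0$, $\ \sup_m\big\|\mathbb E_{\tau_m}[(J_\varepsilon-m)^+]\big\|_\infty<\infty$.

**(U)** For every $\varepsilon>0$ and $K\ge1$, $\ \inf_\nu\mathbb E[K^\nu1_{\{\tau_\nu<T\}}]=0$, where $\nu$ runs over the bounded stopping times of $(\mathcal F_{\tau_n})_{n\ge0}$.

Let $\hat{\mathbb P}=\mathbb P^{(\theta^S,0)}$ and $\hat W=W^{(\theta^S,0)}$.

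**Lemma 2.4.**

1. (E) holds if and only if for each $\varepsilon$ there are $k$, $m_0$ and $\delta>0$ with $\mathbb P_{\tau_m}(\tau_{m+k}=T)\ge\delta$ for all $m\ge m_0$.
2. (U) fails if and only if, for some $\varepsilon$ and $K\geq1$, there are $\mathcal F_{\tau_n}$-measurable $u_n$, not all zero, with
$$0\le u_n\le1_{\{\tau_n<T\}},\qquad u_n\le K\,\mathbb E_{\tau_n}[u_{n+1}].\tag{2.2}$$
In that case one can take $u_0>0$.
3. Neither condition changes when $\mathbb P$ is replaced by $\hat{\mathbb P}$.

*Proof.* 1. One direction is Markov's inequality. For the other, iteration gives $\mathbb P_{\tau_m}(\tau_{m+jk}<T)\le(1-\delta)^j$ for $m\ge m_0$. Hence the supremum in (E) is at most $m_0+k/\delta$.

2. Put $u^m_m=1_{\{\tau_m<T\}}$ and, for $n<m$,
$$u^m_n=\min\big(1_{\{\tau_n<T\}},\,K\mathbb E_{\tau_n}u^m_{n+1}\big).$$
By optimal stopping, $u^m_0$ is the infimum in (U) over $\nu\le m$. As $m\to\infty$, $u^m$ decreases to a solution $u^\infty$ of the same recursion, and $u^\infty$ dominates every solution of (2.2). If $u_0^\infty=0$, the recursion forces $u_n^\infty=0$ for all $n$.

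3. For $v\ge0$, Cauchy–Schwarz gives $(\hat{\mathbb E}_\tau v)^2\le e^{(\theta^S)^2T}\mathbb E_\tau v^2$, and likewise with the measures exchanged. Apply this to indicators in part 1, and replace $u_n$ by $u_n^2$ in part 2. ∎

## 3 The agents' optimization and the equilibrium system

Write $Z^a=(Z^{a,S},z^a)$ and consider the system
$$dX^a_t=Z^a_t\cdot d\hat W_t+\Big(z^a_t\vartheta_t-\tfrac12\vartheta_t^2\Big)dt,\qquad\vartheta_t=\sum_bp^b_tz^b_t .\tag{3.1}$$
A *bounded solution* between stopping times $\tau\le\sigma$ has $X$ bounded and $\int_\tau^\sigma|Z|^2dt<\infty$ almost surely. Let $\mathbf 1=(1,\dots,1)$, and let $x^\circ$ be the orthogonal projection of $x\in\mathbb R^N$ onto $\mathbf 1^\perp$.

**Lemma 3.1.** A bounded solution has $Z\in\mathcal H_{\rm BMO}$. With $d\mathbb Q=\mathcal E(-\int_\tau^{\cdot}\vartheta\,dW^R)_\sigma\,d\hat{\mathbb P}$, it satisfies
$$X^a_t=\mathbb E^{\mathbb Q}_t\Big[X^a_\sigma+\tfrac12\int_t^\sigma\vartheta^2ds\Big].\tag{3.2}$$
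In particular $X^\circ$ is a $\mathbb Q$-martingale.

*Proof.* Stop when $\int|Z|^2dt$ reaches $j$, and let $\mathbb Q_j$ be the corresponding measure. The stopped process $X^a+\frac12\int\vartheta^2dt$ is a $\mathbb Q_j$-martingale. So the stopped $\vartheta$ has squared ${\rm BMO}(\mathbb Q_j)$-norm at most $4\|X\|_\infty$. By Appendix A, its ${\rm BMO}(\hat{\mathbb P})$-norm is bounded uniformly in $j$.

Thus $\vartheta\in\mathcal H_{\rm BMO}$, and (3.2) follows. Itô's formula for $(X^a)^2$ under $\mathbb Q$ then gives $Z^a\in\mathcal H_{\rm BMO}$. ∎

**Theorem 3.2.** The relation $\theta^R=\vartheta$ is a bijection between equilibria and bounded solutions of (3.1) on $[0,T]$ with $X^a_T=H^a/\gamma_a$. The minimized risk of agent $a$ is $-\gamma_a\big(X^a_0+\frac12(\theta^S)^2T\big)$.

*Proof.* Fix $\theta$. The process $y^a_t=\mathbb E^\theta_t[H^a/\gamma_a+\frac12\int_t^T|\theta|^2ds]$ is bounded, and $dy^a=Z^a\cdot dW^\theta-\frac12|\theta|^2dt$ with $Z^a\in\mathcal H_{\rm BMO}$.

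For $\zeta^a=\gamma_a(\theta-Z^a)$ the perceived position equals $\gamma_a(y^a_0-\log\frac{d\mathbb P^\theta}{d\mathbb P})$. Any other strategy adds a gain $F$ with $\mathbb E^\theta F=0$ and has risk
$$-\gamma_ay_0^a+\gamma_a\log\mathbb E^\theta e^{-F/\gamma_a}.$$
By Jensen's inequality, this $\zeta^a$ is the unique best response, whatever the others do.

Next, $\zeta^a=(1+\tilde\lambda^a)\varphi^a-\tilde\lambda^a\sum_b\varphi^b$, so
$$\sum_a\frac{\zeta^a}{1+\tilde\lambda^a}=\Big(1-\sum_a\frac{\tilde\lambda^a}{1+\tilde\lambda^a}\Big)\sum_b\varphi^b .$$
The bracket is bounded away from zero because $\bar\lambda<1$. Hence $\varphi\mapsto\zeta$ has a bounded inverse, and there is exactly one Nash equilibrium. It satisfies (2.1) if and only if $\theta^R=\sum_ap^az^a$.

In that case $X^a=y^a-\frac12(\theta^S)^2(T-t)$ solves (3.1). Conversely, (3.2) shows that every bounded solution arises in this way from its own $\vartheta$. ∎

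In Sections 4–6 we work under $\hat{\mathbb P}$ and drop the hats, as Lemma 2.4 permits. The letter $C$ denotes constants depending only on $N$.

## 4 The system between two oscillations

### 4.1 Nearly constant weights

**Proposition 4.1.** There is $c_0>0$, depending only on $N$, with the following property. Let $\tau\le\sigma$ be stopping times and $q$ an $\mathcal F_\tau$-measurable probability vector. Suppose that $|p_t-q|\le\eta$ for $\tau\le t<\sigma$, where $\eta\in(0,2]$. Let $\xi\in L^\infty(\mathcal F_\sigma;\mathbb R^N)$ satisfy $|\xi^\circ|\le M$, with $\eta M\le c_0$.

Then (3.1) has exactly one bounded solution on $[\tau,\sigma]$ with $X_\sigma=\xi$, and $|X|\le C(1+\|\xi\|_\infty)$. Write $\Gamma\xi=X_\tau$, and write $\Gamma^q\xi$ for this value when $p$ is replaced by $q$. Then:

- **(a)** $|(\Gamma\xi)^\circ|\le M$, $\ (\Gamma\xi)^a\ge\operatorname{ess\,inf}\xi^a$, and $q\cdot\Gamma\xi\le\mathbb E_\tau[q\cdot\xi]+1$.
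- **(b)** $|\Gamma\xi-\Gamma^q\xi|\le C\eta M^2$.
- **(c)** If also $|\xi'^\circ|\le M$ and $|\xi|,|\xi'|\le B$, then $|\Gamma\xi-\Gamma\xi'|^r\le K\,\mathbb E_\tau|\xi-\xi'|^r$. Here $r\ge2$ and $K\ge1$ depend only on $B$ and $N$.
- **(d)** If $|\xi|\le c_0/2$, the hypotheses hold for every $p$ with $\eta=2$, and $|\Gamma\xi-\mathbb E_\tau\xi|\le C\,\mathbb E_\tau|\xi|^2$.

*Proof.* *Step 1: removing the representative agent.* By [Kob00], the scalar equation
$$dU=Z^U\cdot dW+\tfrac12(z^U)^2dt,\qquad U_\sigma=q\cdot\xi,\tag{4.1}$$
has a unique bounded solution. It satisfies $|U|\le\|\xi\|_\infty$ and $U_\tau\le\mathbb E_\tau[q\cdot\xi]$. The BMO norm of $Z^U$ is bounded in terms of $\|\xi\|_\infty$.

Let $\mathbb Q^0$ have density $\mathcal E(-\int_\tau^\cdot z^UdW^R)_\sigma$. Substitution shows that $X$ solves (3.1) if and only if $X-U\mathbf 1$ solves (3.1) with the $\mathbb Q^0$-Brownian motion.

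Put $Y=(Y^1,Y^2)=(q\cdot X-U,\ \eta X^\circ)$, and denote its $W^R$-volatility by $(y^1,y^2)$. Its $\mathbb Q^0$-drift is
$$\big(y^1\tilde\vartheta-\tfrac12\tilde\vartheta^2,\ \ y^2\tilde\vartheta\big),\qquad\tilde\vartheta=y^1+\eta^{-1}(p-q)\cdot y^2 .$$
This is a quadratic generator with coefficients bounded by an absolute constant. The terminal value $(0,\eta\xi^\circ)$ has norm at most $c_0$. For small $c_0$, Lemma A.1 gives a solution.

*Step 2: every bounded solution is small.* Under the measure $\mathbb Q$ of Lemma 3.1, $Y^2$ is a martingale bounded by $c_0$. Hence $\mathbb E^{\mathbb Q}_t\int_t^\sigma|y^2|^2ds\le c_0^2$.

The $\mathbb Q$-drift of $Y^1$ is $-\frac12\tilde\vartheta^2$, so $Y^1\ge0$. Since $\tilde\vartheta^2\le2(y^1)^2+2|y^2|^2$, the drift of $e^{2Y^1}$ is at least $-2|y^2|^2e^{2Y^1}$. Therefore
$$\|e^{2Y^1}\|_\infty\le1+2c_0^2\,\|e^{2Y^1}\|_\infty .$$
For small $c_0$ this gives $|Y|\le c_2\le1$, with $c_2$ as in Lemma A.1. That lemma yields uniqueness. The bound on $X$ and part (a) follow from $0\le Y^1\le1$ and (3.2).

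*Step 3: the estimates.* For $p=q$ the solution is $Y_t=\mathbb E_t^{\mathbb Q^0}[Y_\sigma]$. By (A.3), its initial value differs from the one for general $p$ by at most $C\eta^2M^2$. Returning from $Y$ to $X$ costs a factor $C/\eta$, which proves (b). Part (d) is (A.3) applied directly to (3.1).

For (c) we may assume $M\le B$ and enlarge $\eta$ to $\min(2,c_0/M)$. Then $1/\eta$ is bounded in terms of $B$.

Suppose first that $|\xi-\xi'|\le c_0$, and use the same $U$ for both problems. Both terminal values of $Y$ have norm at most $2c_0$. By Lemma A.1 and uniqueness, both solutions are bounded by $c_2$. So (A.2) bounds $|\Gamma\xi-\Gamma\xi'|^2$ by a multiple of $\mathbb E_\tau^{\mathbb Q^0}|\xi-\xi'|^2$, and the reverse Hölder inequality gives (c). In general, divide the segment from $\xi$ to $\xi'$ into $\lceil2B/c_0\rceil$ equal pieces. ∎

We shall often use two evident properties. Solutions can be restricted to events in $\mathcal F_\tau$ and pasted along such events. In particular, (b) also holds for positive $\mathcal F_\tau$-measurable $\eta$. Solutions can also be translated. If $x$ is bounded and $\mathcal F_\tau$-measurable, then
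$$\text{the unique bounded solution ending at }x+\xi-\Gamma\xi\text{ starts at }x.\tag{4.2}$$

### 4.2 Lotteries

**Lemma 4.2.** Let $\tau\le\sigma$, with $\tau<\sigma$ on $A\in\mathcal F_\tau$. Let $\pi_0,\dots,\pi_k>0$ be $\mathcal F_\tau$-measurable with sum one. There is an $\mathcal F_\sigma$-measurable index $I$ such that, on $A$, we have $\mathbb P_\tau(I=j)=\pi_j$ and
$$\Gamma^q(g_I)=\Phi(g):=\sum_j\mu_j\Big(g_j+\log\frac{\mu_j}{\pi_j}\,\mathbf 1\Big),\qquad\mu_j=\frac{\pi_je^{-q\cdot g_j}}{\sum_i\pi_ie^{-q\cdot g_i}},$$
for all bounded $\mathcal F_\tau$-measurable $g_0,\dots,g_k\in\mathbb R^N$.

*Proof.* Work on $A$. The continuous process $\mathbb E_t[\sigma]-t$ is positive at $\tau$ and zero at $\sigma$. The successive times at which it halves form a sequence $\tau=\sigma_0<\sigma_1<\dots<\sigma$.

Choose constants $l_j$ with $\mathbb P(A,\ l_j^2(\sigma_{j+1}-\sigma_j)<1)\le2^{-j}$. Let $h=\sum_jl_j1_{(\sigma_j,\sigma_{j+1}]}$, switched off once $\int h^2dt$ reaches $1$. This happens almost surely before $\sigma$.

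Put $\beta=\int h\,dW^R$. The exponential martingales of $\beta$ show that, given $\mathcal F_t$, the variable $\beta_\sigma$ has law $\mathcal N(\beta_t,1-\langle\beta\rangle_t)$. Define $I$ by cutting the range of $\beta_\sigma$ at the appropriate Gaussian quantiles.

Then $m_t=\mathbb E_t[e^{-q\cdot g_I}]$ is a stochastic integral against $W^R$ alone. Hence $U=-\log m$ solves (4.1), and $\mathbb Q^0_\tau(I=j)=\mu_j$. By Step 3 above, $q\cdot\Gamma^q(g_I)=U_\tau$ and $\Gamma^q(g_I)^\circ=\sum_j\mu_jg_j^\circ$. This is the stated formula. ∎

We call a lottery *balanced* if
$$g_j=d_j+\log(\pi_j/\mu_j)\mathbf 1,\qquad q\cdot d_j=0,\qquad\sum_j\mu_jd_j=0,$$
for some positive probabilities $\mu_j$. These are then the $\mu_j$ of the lemma, and $\Phi(g)=0$. For perturbations with $\max_j|\Delta_j|\le\varrho\le1$, Taylor's formula gives
$$\begin{aligned}q\cdot\Phi(g+\Delta)&=\sum_j\mu_j\,q\cdot\Delta_j+O(\varrho^2),\\ \Phi(g+\Delta)^\circ&=\sum_j\mu_j\big(\Delta_j-(q\cdot\Delta_j)d_j\big)^\circ+O(\varrho^2).\end{aligned}\tag{4.3}$$
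The constants depend only on $N$ and $\max_j|d_j|$.

Finally, put $\iota_qx=x-(q\cdot x)\mathbf 1$, and let $s(q)=q-\frac12|q|^2\mathbf 1$ be the classical quadratic scoring rule. For probability vectors $q$ and $q'$,
$$q\cdot\big(s(q)-s(q')\big)=\tfrac12|q-q'|^2 .\tag{4.4}$$
This identity drives both counterexamples. Making $X$ track a multiple of $s(p)$ produces an effect of one sign at every oscillation, whichever way the weights move.

## 5 Existence of an equilibrium

**Theorem 5.1.** Under Assumption 2.1, an equilibrium with $\theta^R\in\mathcal H_{\rm BMO}$ exists for every choice of bounded endowments if and only if (E) holds.

### 5.1 Proof of sufficiency

Let $|\xi|\le M$ and take $\varepsilon=\min(2,c_0/M)$. Let $\Gamma_n$ be the map of Proposition 4.1 on $[\tau_n,\tau_{n+1}]$, with $q=q_n$.

*Step 1: invariant sets.* Let $\mathcal B_n$ consist of the $\mathcal F_{\tau_n}$-measurable $x$ such that $x=\xi$ on $\{\tau_n=T\}$ and
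$$|x^\circ|\le M,\qquad-M\le x^a\le M+(1+2M)\,\mathbb E_{\tau_n}[(J_\varepsilon-n)^+]\quad\text{for all }a.$$
This set contains $\xi1_{\{\tau_n=T\}}$. We have $x^a\le q_n\cdot x+2|x^\circ|$ for every vector $x$, and $(J_\varepsilon-n)^+=1+(J_\varepsilon-n-1)^+$ on $\{\tau_n<T\}$. So (a) gives $\Gamma_n\mathcal B_{n+1}\subset\mathcal B_n$.

By (E), the sets $\mathcal B_n$ are uniformly bounded in $L^\infty$. By (c), the maps $\Gamma_n$ are $K$-Lipschitz on them in $L^r$, with $K\ge1$ and $r$ independent of $n$.

*Step 2: limit sets.* For $m>n$, let $\mathcal C_{n,m}\subset\mathcal B_n$ be the $L^r$-closure of $\Gamma_n\cdots\Gamma_{m-1}\mathcal B_m$. These sets decrease in $m$ and are stable under pasting along $\mathcal F_{\tau_n}$-events.

A non-empty closed subset of $L^r$ with this pasting property is the set of selections of a random closed set [HU77, Theorem 3.1]. Call that set $D_{n,m}$. The $D_{n,m}$ are uniformly bounded, compact and decreasing. They therefore converge almost surely, in the Hausdorff metric, to their non-empty intersection.

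By measurable selection and dominated convergence, $\mathcal C_n=\bigcap_m\mathcal C_{n,m}$ is non-empty and
$$\sup_{x\in\mathcal C_{n,m}}\operatorname{dist}_{L^r}(x,\mathcal C_n)\to0\qquad(m\to\infty).\tag{5.1}$$
Now $\Gamma_n\mathcal C_{n+1,m}$ is dense in $\mathcal C_{n,m}\supset\mathcal C_n$. Together with (5.1) at level $n+1$ and the Lipschitz bound, this shows that every point of $\mathcal C_n$ is a limit of points of $\Gamma_n\mathcal C_{n+1}$.

*Step 3: the Mittag-Leffler argument.* Choose successively $y_n\in\mathcal C_n$ with $\|\Gamma_ny_{n+1}-y_n\|_r\le(2K)^{-n}$. For fixed $n$, consecutive terms of the sequence $(\Gamma_n\cdots\Gamma_{m-1}y_m)_m$ differ by at most $2^{-m}$. Its limit $x_n$ lies in $\mathcal B_n$, and $x_n=\Gamma_nx_{n+1}$.

The corresponding local solutions are uniformly bounded and fit together. Since $J_\varepsilon<\infty$ almost surely, they form a bounded solution with $X_T=\xi$. ∎

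### 5.2 Proof of necessity

Suppose that (E) fails for $\varepsilon$, and put $L=4/\varepsilon^2$.

*Step 1: bounded endowments that force a large value.* Fix $k,m\ge1$. Let $\eta,\delta\in(0,1)$ be small numbers, to be chosen depending on $k$ but not on $m$. For $m\le n\le m+k$, set
$$G_n=\{\mathbb P_{\tau_n}(\tau_{m+k}=T)<\delta^{m+k+1-n}\}\subset\{\tau_n<T\}.$$
Markov's inequality gives $\mathbb P_{\tau_n}(G_{n+1}^c)<\delta$ on $G_n$, for $n<m+k$.

We define decreasing events $A_n\subset G_n$, levels $\ell_n$, and a *nominal value* which equals $\ell_n\mathbf 1+Ls(q_{n-1})$ at time $\tau_n$ on $A_n$. Start with $A_m=G_m$ and $\ell_m=k$. Off $A_n$, nothing changes after $\tau_n$.

On $A_n$, let $\sigma_n$ be the first time after $\tau_n$ at which $|p_t-q_n|>\eta$ or $\mathbb P_t(G_{n+1}^c)\ge2\delta$, capped at $\tau_{n+1}$. Then $\sigma_n>\tau_n$. Put $w=L(s(q_n)-s(q_{n-1}))$. By (4.4), $2\le q_n\cdot w\le L$.

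On $[\tau_n,\sigma_n]$, add to the nominal value the outcome $g_I$ of the balanced lottery with
$$\mu_0=\mu_1=\tfrac12,\qquad d_1=-d_0=\iota_{q_n}w,\qquad\pi_0=\tfrac12e^{-\ell_n},\qquad\pi_1=1-\pi_0 .$$
If $I=0$, the nominal value becomes $Ls(q_{n-1})-\iota_{q_n}w$. If $I=1$, it becomes $\ell_{n+1}\mathbf 1+Ls(q_n)$, where
$$\ell_{n+1}=\ell_n-q_n\cdot w+\log(2\pi_1)\in[\ell_n-L,\ \ell_n-1].$$
On $[\sigma_n,\tau_{n+1}]$, add $g'=-\ell_{n+1}^+1_{\{I=1\}\setminus G_{n+1}}\mathbf 1$. Then set
$$A_{n+1}=A_n\cap\{I=1,\ \ell_{n+1}>0\}\cap G_{n+1}.$$
We have $A_{m+k}=\emptyset$, and in every case the final nominal value has norm at most $CL$.

Proposition 4.1 applies to each of the $2k$ increments on its own interval. For a lottery, $|g_I^\circ|\le CL$, so it applies for small $\eta$, and (b) gives $|\Gamma g_I|\le CL^2\eta$. For the second increment, $g'^\circ=0$, so it applies whatever $p$ does. Part (c) then gives $|\Gamma g'|^r\le2\delta K(k\sqrt N)^r$, with $K$ and $r$ depending only on $k$ and $N$.

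Choose $\eta$ and $\delta$ so that the sum of the $2k$ terms $|\Gamma g|$ is at most one. Define
$$\xi_k=1_{G_m}\Big(k\mathbf 1+Ls(q_{m-1})+\sum_g(g-\Gamma g)\Big),$$
where the sum runs over the $2k$ increments. Then $|\xi_k|\le CL+1$.

Let $F\subset G_m$ belong to $\mathcal F_{\tau_m}$, and let $X$ be any bounded solution with $X_T=\xi_k$ on $F$. Since $\xi_k$ is $\mathcal F_{\tau_{m+k}}$-measurable, $X$ is constant after $\tau_{m+k}$ on $F$. Applying (4.2) backwards $2k$ times gives
$$X_{\tau_m}=k\mathbf 1+Ls(q_{m-1})\quad\text{on }F.\tag{5.2}$$

*Step 2: combining the endowments.* By Lemma 2.4 there are $m_1<m_2<\cdots$ such that the event $F_k:=G_{m_k}$, built for the index $k$, has positive probability. We make infinitely many of these events disjoint.

The $\sigma$-field $\mathcal F_{\tau_{m_1}}$ carries a Gaussian variable, by the proof of Lemma 4.2. So it splits $F_1$ into two non-null parts. No $F_k$ lies in both. Hence one part, $F_1'$, leaves $F_k\setminus F_1'$ non-null for infinitely many $k$. Keep those indices, remove $F_1'$ from their events, and repeat.

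This yields disjoint non-null events $F_k'\subset F_k$ in $\mathcal F_{\tau_{m_k}}$ for infinitely many $k$. The terminal value $\xi=\sum_k1_{F_k'}\xi_k$ is bounded. By (5.2), it admits no bounded solution. ∎

## 6 Uniqueness of the equilibrium

**Theorem 6.1.** Let Assumption 2.1 hold, and consider equilibria with $\theta^R\in\mathcal H_{\rm BMO}$.

1. If (U) holds, every choice of bounded endowments has at most one equilibrium.
2. If (U) fails, some bounded endowments have a continuum of equilibria. The corresponding vectors of minimized risks cover an open piece of a hyperplane in $\mathbb R^N$.

### 6.1 Proof of part 1

Let $X$ and $X'$ be solutions bounded by $B$ with the same terminal value, and take $\varepsilon=\min(2,c_0/B)$. By Proposition 4.1(c), the sequence $u_n=|X_{\tau_n}-X'_{\tau_n}|^r/(2B)^r$ satisfies (2.2). It therefore vanishes, and $X=X'$ on every $[\tau_n,\tau_{n+1}]$.

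The sequence $\mathbb P_{\tau_n}(J_\varepsilon=\infty)$ also satisfies (2.2), so it vanishes too. Hence these intervals cover $[0,T]$. ∎

### 6.2 Proof of part 2

Take $\varepsilon$, $K$ and $(u_n)$ as in (2.2), with $u_0>0$. We first construct a reference solution. We then show that it can carry a discrepancy of size $O(u_n)$ from each $\tau_n$ to the next.

*Step 1: constants and time windows.* Put
$$\alpha=\frac{1+\sqrt N}{\varepsilon},\qquad M=4N\alpha K,\qquad L=\frac{2(\sqrt NM+1)}{\varepsilon^2}.$$
We have $\alpha\ge1$, since $\mathbb P(\tau_1<T)>0$ forces $\varepsilon\le\sqrt2$. Let $\delta\in(0,1)$ be small, and set $\varrho_n=\delta u_n/(\alpha K)\le\delta$. Below, $O(\cdot)$ denotes almost sure bounds whose constants depend on $N$, $\varepsilon$ and $K$, but not on $\delta$ or $n$.

On $\{u_n>0\}$, define
$$b_{n+1}=\frac{u_{n+1}}{\mathbb E_{\tau_n}u_{n+1}}\ \frac{\iota_{q_{n+1}}(q_n-q_{n+1})}{|q_n-q_{n+1}|^2},\qquad\bar b_n=\mathbb E_{\tau_n}b_{n+1},$$
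with $b_{n+1}=0$ where $u_{n+1}=0$. Then $q_n\cdot b_{n+1}=u_{n+1}/\mathbb E_{\tau_n}u_{n+1}$. Using (2.2), we obtain
$$\begin{gathered}q_{n+1}\cdot b_{n+1}=0,\qquad q_n\cdot\bar b_n=1,\\ |b_{n+1}|\le\alpha\,q_n\cdot b_{n+1},\qquad\varrho_n|b_{n+1}|\le\delta u_{n+1}.\end{gathered}\tag{6.1}$$
In particular $|\bar b_n|\le\alpha$.

Let $\sigma_n$ be the first time after $\tau_n$ at which $|p_t-q_n|>\delta\varrho_n$ or $|\mathbb E_tb_{n+1}-\bar b_n|\ge\delta$, capped at $\tau_{n+1}$. Then $\sigma_n>\tau_n$ on $\{u_n>0\}$. Write $\Gamma$ and $\Gamma'$ for the solution maps on $[\tau_n,\sigma_n]$ and $[\sigma_n,\tau_{n+1}]$.

*Step 2: the reference solution.* We construct $X$ and decreasing events $A_n\in\mathcal F_{\tau_n}$, with $A_n\subset\{u_n>0\}$, such that on $A_n$ the vector $w_n:=-Ls(q_n)-X_{\tau_n}$ satisfies
$$q_n\cdot w_n\le0,\qquad w_n=O(1).\tag{6.2}$$
Start with $A_0=\Omega$ and $X_0=-Ls(q_0)$. Off $A_n$, keep $X$ constant from $\tau_n$ to $T$.

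Let $e_1,\dots,e_N$ be the standard basis. On $A_n$, use on $[\tau_n,\sigma_n]$ the balanced lottery with
$$\mu_0=\tfrac12,\qquad d_0=-\iota_{q_n}w_n,\qquad\pi_0=1-\tfrac12e^{q_n\cdot w_n}\ge\tfrac12,$$
$$\mu_j=\tfrac1{2N},\qquad d_j=\iota_{q_n}(w_n+Me_j),\qquad\pi_j=\tfrac1{2N}e^{q_n\cdot w_n}\qquad(1\le j\le N).$$
All the $g_j$ are $O(1)$, and $g_j=w_n+M\iota_{q_n}e_j$ for $j\ge1$. For small $\delta$, Proposition 4.1 applies. Part (b) gives $\Gamma g_I=O(\delta\varrho_n)$, so we may assume $|\Gamma g_I|\le1$.

Using (4.2), continue $X$ to $X_{\sigma_n}=X_{\tau_n}+g_I-\Gamma g_I$, and keep it constant until $\tau_{n+1}$. Put
$$A_{n+1}=A_n\cap\{I\ge1\}\cap\{u_{n+1}>0\}.$$
On $A_{n+1}$ we have $X_{\tau_{n+1}}=-Ls(q_n)+e$ with $|e|\le\sqrt NM+1$. This bounds $w_{n+1}$ independently of $n$ and $\delta$. By (4.4),
$$q_{n+1}\cdot w_{n+1}\le-\tfrac12L\varepsilon^2+|e|\le0,$$
so (6.2) propagates.

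Since $\mathbb P(A_n)\le2^{-n}$, almost every path runs only finitely many lotteries. Thus $X$ is a bounded solution on $[0,T]$. Take $H^a=\gamma_aX_T^a$.

*Step 3: carrying a discrepancy forward.* Let $\Delta_n$ be $\mathcal F_{\tau_n}$-measurable, with
$$q_n\cdot\Delta_n=0,\qquad|\Delta_n|\le\delta u_n1_{A_n}.\tag{6.3}$$
We claim that there is a $\Delta_{n+1}$ satisfying (6.3) at level $n+1$, and a solution of size $O(1)$ leading from $X_{\tau_n}+\Delta_n$ to $X_{\tau_{n+1}}+\Delta_{n+1}$.

Off $A_n$, take $\Delta_{n+1}=0$. On $A_n$, try $\Delta_{n+1}=v_Ib_{n+1}$, where $v_0=0$ and $v=(v_1,\dots,v_N)$ is $\mathcal F_{\tau_n}$-measurable with $|v|\le\varrho_n$. By (6.1), this choice satisfies (6.3).

For small $\delta$ we can solve backwards through both intervals. The solution has size $O(1)$ and starts at $X_{\tau_n}+\Psi(v)$, where
$$\Psi(v)=\Gamma\big(g_I+\Gamma'(v_Ib_{n+1})\big)-\Gamma g_I .$$
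We must solve $\Psi(v)=\Delta_n$.

By (6.1) and the choice of $\sigma_n$,
$$\mathbb E_{\sigma_n}|v_Ib_{n+1}|^2\le\delta\varrho_n\alpha\;q_n\cdot\mathbb E_{\sigma_n}b_{n+1}\le2\alpha\delta\varrho_n .$$
So (d) gives $\Gamma'(v_Ib_{n+1})=v_I\bar b_n+O(\delta\varrho_n)$. Applying (c), (b) and (4.3) in turn, we get
$$\Psi(v)=\Lambda v+O(\delta\varrho_n).$$
Here $\Lambda$ is the linear map determined by
$$q_n\cdot\Lambda v=\frac{\mathbf 1\cdot v}{2N},\qquad(\Lambda v)^\circ=\frac{(\mathbf 1\cdot v)(\bar b_n-w_n)^\circ-Mv^\circ}{2N}.$$
This map is invertible, and $\Lambda^{-1}=O(1)$. Because $q_n\cdot\Delta_n=0$, we have $\Lambda^{-1}\Delta_n=-2N\Delta_n^\circ/M$. By the choice of $M$, its norm is at most $\varrho_n/2$. Hence, for small $\delta$ and all $n$, the map
$$v\mapsto\Lambda^{-1}\big(\Delta_n+\Lambda v-\Psi(v)\big)$$
preserves the ball $\{|v|\le\varrho_n\}$.

By (c) and (6.1), $|\Psi(\varrho_nx)-\Psi(\varrho_nx')|=O(|x-x'|)$ for all $\mathcal F_{\tau_n}$-measurable $x,x'$ in the unit ball. Extending from rational $x$ gives a pathwise continuous version, and the same bound allows random $x$ to be substituted into it. Brouwer's theorem and measurable selection provide an $\mathcal F_{\tau_n}$-measurable fixed point. It satisfies $\Psi(v)=\Delta_n$, which proves the claim.

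*Step 4: conclusion.* Start from any $\Delta_0$ with $q_0\cdot\Delta_0=0$ and $|\Delta_0|\le\delta u_0$, and iterate Step 3. Almost surely $\Delta_n=0$ from some index on, and from then on we follow $X$. This gives a bounded solution that starts at $X_0+\Delta_0$ and ends at $X_T$. The reference solution does not depend on $\Delta_0$, so Theorem 3.2 completes the proof. ∎

## 7 Study of particular models

### 7.1 Rates that keep the market well posed

**Corollary 7.1.** Under Assumption 2.1, there is exactly one equilibrium for all bounded endowments in each of the following cases.

1. All agents share the same process $\lambda$.
2. The total variation of each $\lambda^a$ is bounded by a constant. This covers all monotone rates.
3. $\lambda^a_t=f^a(t,W_t)$ with each $f^a$ uniformly continuous.

*Proof.* In the first case $p$ is constant, and in the second $J_\varepsilon$ is bounded. So (E) and (U) hold.

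In the third case, $(\tau_{n+1}-\tau_n)+|W_{\tau_{n+1}}-W_{\tau_n}|$ is bounded below by a positive constant on $\{\tau_{n+1}<T\}$. Given $\delta>0$, the strong Markov property therefore provides $c$ with
$$\mathbb E_{\tau_n}\big[e^{-c(\tau_{n+1}-\tau_n)}1_{\{\tau_{n+1}<T\}}\big]\le\delta\quad\text{for all }n.$$
Hence $\mathbb P_{\tau_m}(\tau_{m+k}<T)\le e^{cT}\delta^k$. This gives (E), and it gives (U) with constant $\nu$. ∎

**Corollary 7.2.** For deterministic rates satisfying Assumption 2.1, the following are equivalent.

1. An equilibrium exists for all bounded endowments.
2. There is at most one equilibrium for all bounded endowments.
3. The path $p$ has a left limit at every point of $(0,T]$.

*Proof.* For a deterministic path, each of (E), (U) and statement 3 says that $J_\varepsilon<\infty$ for every $\varepsilon$. ∎

### 7.2 The two conditions are independent

Let $t_j=T(1-2^{-j})$. Fix $h\in(0,1)$ and a non-zero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$. For events $F_j\in\mathcal F_{t_j}$, put
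$$\lambda^1_t=h\sum_{j\ge0}1_{F_j}\,\psi\Big(\frac{t-t_j}{t_{j+1}-t_j}\Big),\qquad\lambda^2=\dots=\lambda^N=0 .$$

**Example 7.3 (Existence without uniqueness).** Let $F_j$ be the event that $W^S$ rises over each of the first $j$ periods $[t_i,t_{i+1}]$. Almost every path of $\lambda^1$ is smooth, with two bumps on average.

Each bump contains a bounded number of the $\tau_n$. From any stopping time, the expected number of unfinished or future bumps is at most three. So (E) holds.

Now take $\varepsilon$ so small that the deterministic path with all bumps present has an oscillation time in every period. Call these times $s_n\in[t_{j(n)},t_{j(n)+1})$. Then $j(n+1)\le j(n)+1$, and $\tau_n=s_n$ on $F_{j(n)}$.

The variable $u_n=\mathbb P_{s_n}(F_{j(n)+1})$ vanishes off $F_{j(n)}$. On $F_{j(n)}$ we have
$$\mathbb E_{\tau_n}u_{n+1}\ge\mathbb P_{s_n}(F_{j(n)+2})=\tfrac12u_n .$$
So (U) fails. However small $h$ is, an equilibrium always exists, but some bounded endowments have a continuum of them.

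**Example 7.4 (Uniqueness without existence).** Let $F_j=\{1\le j\le D\}$, where $D$ is finite, unbounded and $\mathcal F_{t_1}$-measurable. Then $J_\varepsilon$ is finite and $\mathcal F_{\tau_1}$-measurable. It is unbounded for small $\varepsilon$, so (E) fails.

Take $\nu=J_\varepsilon$ on $\{J_\varepsilon\le m\}$ and $\nu=1$ elsewhere. The expectation in (U) is then at most $K\,\mathbb P(J_\varepsilon>m)$, which tends to zero. So (U) holds, however heavy the tails of $D$ are.

### 7.3 The price impact model

Sections 4–6 use only that $p$ is an adapted, right-continuous process of probability vectors. They remain valid if $W^S$ is absent.

Consider the model of [KP16a] with one Brownian motion, unit risk aversion and $N-1$ stocks. Let the demand $\psi$ be bounded, adapted and right-continuous. Let $p$ be its barycentric coordinates in a simplex with vertices $v_1,\dots,v_N$ containing its range.

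If $S$ denotes the prices and $R$ the market maker's certainty equivalent, the substitution $X^a=R+v_a\cdot S$ turns equations (3.3)–(3.4) of [KP16a] into our (3.1). Thus (E) and (U) characterize, respectively, existence and uniqueness of bounded solutions of that system for all bounded dividends and bounded endowments of the market maker.

If right-continuity is given up at one instant, the mechanism of Section 5.2 excludes every price process, with no restriction to bounded solutions. In [KP16a], viability of $\psi$ for the dividend $D$ requires a semimartingale $S$ with $S_T=D$ that is a martingale under the probability with density proportional to $\exp(-\int_0^T\psi\,dS)$.

**Proposition 7.5.** Let $T=1$ and $t_n=2^{-n}$. The deterministic demand $\psi=\sum_{n\ge0}(-1)^n1_{(t_{n+1},t_n]}$ is not viable for some dividend with $|D|\le3\log2$.

*Proof.* Put $\ell=\log2$ and $g_n=(9\cdot2^n-1)/8$. Let $F_n$ be an event of probability $1/(8g_{n+1})$ determined by the Brownian increment over $[t_{n+1},t_n]$. Almost surely only finitely many $F_n$ occur. Set $D=-3(-1)^n\ell$ if $n$ is the largest index that occurs, and $D=\ell$ if none does.

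Suppose that a price $S$ exists. Put
$$A_n=\mathbb E_{t_n}\exp\Big(-\int_{t_n}^1\psi\,dS\Big),\qquad m_n=A_ne^{-(-1)^nS_{t_n}}.$$
Bayes' rule gives
$$S_{t_{n+1}}=\frac{\mathbb E_{t_{n+1}}[S_{t_n}m_n]}{\mathbb E_{t_{n+1}}[m_n]},\qquad A_{n+1}=e^{(-1)^nS_{t_{n+1}}}\,\mathbb E_{t_{n+1}}[m_n].$$
If some $F_j$ with $j\ge n$ occurs, then $D$ is known at $t_n$, so $(S_{t_n},A_n)=(D,1)$. We claim that otherwise $(S_{t_n},A_n)=((-1)^n\ell,\,1/g_n)$.

The claim holds for $n=0$. Assume it for $n$, and suppose that no $F_j$ with $j>n$ occurs. Then $m_n=8$ on $F_n$ and $m_n=1/(2g_n)$ off $F_n$. Since $8g_{n+1}-1=16g_n$, each case contributes $1/g_{n+1}$ to $\mathbb E_{t_{n+1}}[m_n]$. The recursion gives the claim for $n+1$.

Thus $S_{t_n}=(-1)^n\ell$ for all large $n$. This contradicts the right-continuity of $S$ at $0$. ∎

## 8 Conclusion

For entropic agents in a complete market, with right-continuous rates bounded away from one and market prices of risk in BMO, conditions (E) and (U) describe exactly which moving concerns preserve existence and uniqueness for all bounded endowments. Neither small size nor smoothness of the rates ensures them. Existence requires that the weights never be expected to oscillate too often. Uniqueness requires that the chance of oscillating further can be made to decay faster than any geometric rate, along suitable stopping indices.

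We have not treated general convex risk measures, rates that respond to the agents' own gains, or a derivative prescribed in advance. In Theorem 5.1, non-existence refers to the BMO class, and equilibria outside that class are not excluded.

## A Stochastic analysis: notation and base results

The space $\mathcal H_{\rm BMO}$ consists of the progressive $Z$ with
$$\|Z\|^2_{\rm BMO}=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|Z|^2dt\Big\|_\infty<\infty .$$
We use the following facts from [Kaz94, Chapters 2–3]. If $\|Z\|_{\rm BMO}\le b$, then $\mathcal E(\int Z\cdot dW)$ is the density process of an equivalent probability. It satisfies a conditional reverse Hölder inequality, and the BMO norms under the two measures are equivalent. The exponent and all constants depend only on $b$.

Fefferman's and Doob's inequalities give (see [DT10, Section 1])
$$\mathbb E_\tau\Big(\int_\tau^T|Z||Z'|\,dt\Big)^2\le C\,\|Z\|_{\rm BMO}^2\ \mathbb E_\tau\int_\tau^T|Z'|^2dt .\tag{A.1}$$

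The next lemma is the small-data theory of [Tev08, Proposition 1], [KP16a, Theorem A.1] and [KP16b, Theorem 2.1], in the form we need.

**Lemma A.1.** Let $W$ be a Brownian motion with the predictable representation property. Let $f$ be a random generator with $f(0)=0$ and
$$|f(z)-f(z')|\le C_0(|z|+|z'|)|z-z'|.$$
Consider $dY=Z\,dW+f(Z)\,dt$ on $[\tau,\sigma]$. There are $c_1,c_2\in(0,1]$, depending only on $C_0$ and the dimension, with the following properties. Every terminal value bounded by $c_1$ has a solution bounded by $c_2$. Any two solutions bounded by $c_2$ satisfy
$$|Y_t-Y'_t|^2\le4\,\mathbb E_t|Y_\sigma-Y'_\sigma|^2,\tag{A.2}$$
$$|Y_t-\mathbb E_tY_\sigma|\le4C_0\,\mathbb E_t|Y_\sigma|^2 .\tag{A.3}$$

*Proof.* If $|Y|\le c_2\le1/(4C_0)$, Itô's formula for $|Y|^2$ gives $\|Z\|^2_{\rm BMO}\le2c_2^2$.

Let $\|\cdot\|$ be the $L^2$-norm conditional on $\mathcal F_t$. Put $A=\int_t^\sigma(f(Z)-f(Z'))\,ds$ and $G=\int_t^\sigma(Z-Z')\,dW$. Then $\|G\|\le\|Y_\sigma-Y_\sigma'\|+\|A\|$. For small $c_2$, (A.1) gives $\|A\|\le\frac12\|G\|$. Hence $\|G\|\le2\|Y_\sigma-Y'_\sigma\|$, and (A.2) follows. Taking $Y'=0$ and using $|f(Z)|\le C_0|Z|^2$ gives (A.3).

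For small terminal values, [KP16a, Theorem A.1] provides a solution with $\|Z\|_{\rm BMO}\le2\|Y_\sigma\|_\infty$. It satisfies $|Y|\le c_1+4C_0c_1^2$, which is at most $c_2$ for small $c_1$. ∎
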